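# Batch Mismatch Can Make Asynchronous Sharpness-Aware Minimization Unlearn: A Separation in Diagonal Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous Sharpness-Aware Minimization (AsyncSAM) hides the cost of SAM by computing the perturbation at stale parameters and on a separate mini-batch. Its designers argue that neither change harms generalization. We prove that the second change can destroy it.

We study two-layer diagonal linear networks trained on $n\ge(\log d)^{10}$ noiseless examples with $d$ random sign features. The results bound the test error averaged over a sufficiently long run, with a small radius and a small product of learning rate and staleness. Suppose that the label is a single feature, $n\le d^{1/3}$, and both batches have the same size, at most $n^{1/5}$. If the batches are independent, the network fits the data but is asymptotically no better than the zero predictor, even when it starts at the true predictor. If the two steps share a batch, the test error tends to zero despite the staleness. With a one-example perturbation batch, the separation extends to $\sqrt n$-sparse targets and to $n\le d^{0.99}$. The bounds concern the discrete, normalized, stochastic algorithm, and the failure occurs within polynomially many iterations.

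## 1 Introduction

SAM [2] perturbs a model along a mini-batch gradient and then descends along the gradient at the perturbed point. The second gradient must wait for the first. AsyncSAM, due to Jo, Lim, Yun and Lee [1], removes the wait by letting a helper compute the perturbation from earlier parameters and from its own, possibly smaller, batch.

This design makes two changes at once: staleness and batch mismatch. Jo et al. justify the mismatch by noting that both batch gradients are unbiased, and they give a stationarity bound for the training loss. The purpose of SAM, however, is to choose well among many minimizers. A stationarity bound cannot tell whether this ability survives.

We separate the two changes in a standard model of feature learning. Table 1 summarizes the results.

**Table 1.** Time-averaged root mean squared test error under Assumptions 1–3 (sign features, noiseless labels, $n\ge(\log d)^{10}$, small steps, long runs). The zero predictor has error 1. The update and perturbation batches have sizes $b$ and $b'$.

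| Perturbation batch | Batch sizes | Target | Samples | Test error |
|---|---|---|---|---|
| Independent | any $b$; $b'\le n^{1/3}$ | one feature | $n\le d^{1/3}$ | $\ge1-C/\sqrt{\log d}$ |
| Equal to the update batch | $b=b'\le n^{1/5}$ | one feature | $n\le d^{1/3}$ | $\le Cb^2\sqrt{\log d/n}$ |
| Independent | any $b$; $b'=1$ | $s\le\sqrt n$ features | $n\le d^{0.99}$ | $\ge1-C/\sqrt{\log d}$ |
| Inside the update batch | $b\le n$; $b'=1$ | $s\le\sqrt n$ features | $n\le d^{0.99}$ | $\le C(\sqrt s+b)\sqrt{\log d/n}$ |

Two conclusions follow in this regime. First, the dependence between the two batches decides whether the network generalizes. At constant batch size and sparsity, polylogarithmically many samples suffice with sharing, while polynomially many do not suffice without it. Second, staleness does not enter the error bounds. The parallelism of AsyncSAM can therefore be kept by giving the helper its examples from the upcoming update batch.

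The main difficulty is that a normalized mini-batch gradient depends on the relative sizes of rapidly fluctuating residuals, whose distribution is unknown. We avoid computing it by proving drift inequalities that hold for every stale residual vector.

## 2 Related Work

**Problem Statement** – Let $X\in\{\pm1\}^{n\times d}$ have rows $x_i$ and columns $X_k$, and let $y=X\beta^*$. A diagonal linear network [13] has weights $w=(p,q)\in\mathbb R^{2d}$ and predictor $\beta(w)=(p^2-q^2)/2$. Powers and quotients of vectors are entrywise. The residual is $e(w)=X\beta(w)-y$. For a list $B$ of examples, put

$$L_B(w)=\frac1{2|B|}\sum_{i\in B}e_i(w)^2,\qquad \mathcal E(w)=\|\beta(w)-\beta^*\|.$$

We write $L$ for the loss on all examples. For a fresh input of independent signs, $\mathcal E$ is the root mean squared test error.

**Sharpness-Aware Minimization** – Bartlett et al. [7] and Wen et al. [8] relate full-batch SAM to the largest Hessian eigenvalue. Wen et al. also show that SAM with batch size one reduces the Hessian trace, on the time scale used here. They note that the gradient alignment behind their proofs need not hold at intermediate batch sizes.

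The closest theory is that of Andriushchenko and Flammarion [6]. In diagonal networks, they show that full-batch, unnormalized SAM shrinks the effective initialization, and does so more strongly with per-example perturbations. Clara et al. [9] treat Gaussian perturbations in diagonal networks, and Moon et al. [10] treat logistic loss. Chen et al. [11] separate SAM from SGD in a convolutional model. Wen et al. [12] show that flattest interpolators can fail to generalize. We know of no published test-error separation caused by the coupling of the two batches.

**System-Efficient Variants of SAM** – LookSAM [3] reuses perturbation information across iterations. SAMPa [4] runs the two gradients in parallel and already prepares the perturbation on the next batch, so this scheduling idea is not ours. Li et al. [5] observed experimentally that using different batches often removes SAM's advantage over SGD. Our lower bounds show that it can remove generalization altogether.

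## 3 Method

We first define the sampling schemes, then state a bound on time averages, and finally give the separation.

### 3.1 Asynchronous Perturbation with Three Sampling Schemes

Fix deterministic delays $0\le\tau_t\le\min(\tau,t)$. The update is

$$w_{t+1}=w_t-\eta\nabla L_{B_t}(w_t+ru_t),\qquad u_t=\frac{\nabla L_{A_t}(w_{t-\tau_t})}{\|\nabla L_{A_t}(w_{t-\tau_t})\|}.\tag{1}$$

If all residuals in $A_t$ vanish, they are replaced by ones when forming $u_t$. The lists $A_t$ and $B_t$ have sizes $b'$ and $b$, and each is sampled uniformly with replacement. The pairs $(A_t,B_t)$ are independent across $t$. We compare three schemes.

- **Independent:** $A_t$ is independent of $B_t$. With unit delay, this is AsyncSAM with independently sampling workers.
- **Shared:** $A_t=B_t$. With $\tau=0$, this is ordinary SAM.
- **Nested:** $b'=1$, and $A_t$ is the first entry of $B_t$.

All three allow the same overlap of computation. With unit delay, the helper evaluates $\nabla L_{A_{t+1}}(w_t)$ while the main worker performs step $t$. Sharing only requires drawing $B_{t+1}$ one step early.

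### 3.2 Generalization Analysis

Throughout, $d\to\infty$, $C$ denotes an absolute constant, and $\operatorname{avg}f=T^{-1}\sum_{t<T}f(w_t)$.

**Assumption 1.** (Data): The entries of $X$ are independent uniform signs. The target $\beta^*$ is a fixed unit vector with $s\le\sqrt n$ nonzero entries, and $(\log d)^{10}\le n\le d^{0.99}$.

**Assumption 2.** (Initialization): For some $M\ge3$, which may depend on $d$, every entry of $w_0$ is at least $d^{-M/2}$, and $\|w_0\|^2\le M\|\beta^*\|_1$.

**Assumption 3.** (Steps and horizon): For a sufficiently large absolute constant $C_0$,

$$0<r\le d^{-C_0M},\qquad 0<\eta(\tau+1)\le d^{-C_0M},\qquad T=\Big\lceil\frac{hM\log d}{\eta r^2}\Big\rceil.$$

Here $h=n$ for the independent scheme and $h=b\le n$ for the other two.

Write $a=p^2+q^2$ and $\kappa=\|w\|^2$. The Gram matrix of the gradients $\nabla e_i(w)$ is

$$K=X\operatorname{diag}(a)X^\top,\qquad K_{ii}=\kappa.$$

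Call $w>0$ *near-interpolating* if $\|e\|\le1$ and $e^\top K^{-1}e\le1$. Call $\bar w>0$ a *comparator* if

$$e(\bar w)=0,\qquad \|\beta^*\|_1\le\bar\kappa\le d,\qquad \min_j\bar w_j^2\ge\frac{\bar\kappa}{8d}.$$

Bars denote quantities evaluated at $\bar w$.

Let $\delta_i$ denote a coordinate vector. Given a stale residual $e'\in\mathbb R^n$ and a batch $A=(i_1,\dots,i_{b'})$, set $\xi_l=e'_{i_l}$, with the convention above if all these entries vanish. Define

$$\tilde\alpha=\sum_l\xi_l\delta_{i_l},\qquad \alpha=\frac{\tilde\alpha}{\sqrt{\tilde\alpha^\top K\tilde\alpha}},\qquad S=\frac1b\sum_{i\in B}\delta_i\delta_i^\top,$$

$$\Gamma(w,e')=\mathbb E_{A,B}\big\langle(K-\bar K)\alpha,\;SK\alpha\big\rangle.$$

The following lemma reduces the stochastic dynamics to an inequality about $\Gamma$. The Appendix contains all proofs.

**Lemma 1.** *Let Assumptions 1–3 hold, and let $X$ satisfy property (R1) of Section A.1. Let $\bar w$ be a comparator and let $0\le G(w)\le n\|w\|^2$. Suppose that, for an absolute constant $C_1$,*

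$$h\,\Gamma(w,e')\ge G(w)-C_1\bar\kappa\tag{2}$$

*for every near-interpolating $w$ and every $e'$. If $C_0$ is large enough in terms of $C_1$, then with probability at least $1-1/d$,*

$$\operatorname{avg}G\le(2C_1+5)\bar\kappa,\qquad \operatorname{avg}L\le r.$$

Below, "with high probability" has the following meaning. With probability $1-o(1)$ over $X$, each admissible choice of parameters and initialization satisfies the claim with probability at least $1-1/d$ over the batches.

**Theorem 2.** *Under Assumptions 1–3, let $\beta^*=\delta_1$ and $n\le d^{1/3}$. In each case below, the stated bounds and $\operatorname{avg}L\le r$ hold with high probability.*

*(a) For independent batches with any $b\ge1$ and $b'\le n^{1/3}$,*

$$\operatorname{avg}|\beta_1|\le\frac C{\sqrt{\log d}},\qquad \operatorname{avg}\mathcal E\ge1-\frac C{\sqrt{\log d}}.$$

*(b) For shared batches with $b=b'\le n^{1/5}$,*

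$$\operatorname{avg}\mathcal E\le Cb^2\sqrt{\frac{\log d}n}\le Cn^{-1/20}.$$

**Remark 1 (Unlearning).** Assumption 2 with $M=3$ allows $\beta(w_0)=\beta^*$. SGD started there keeps zero test error forever. With independent batches, the weight on the true feature is lost, and irrelevant features fit the labels.

**Remark 2 (Unbiasedness is insufficient).** For $b=b'$ and a given history, the independent and shared schemes produce the same distribution of $u_t$ and the same distribution of $B_t$. No property of these marginals alone can certify generalization. This includes unbiasedness, variance and similarity to the current full gradient.

**Remark 3 (Horizon).** For fixed $M$, the quantities $1/\eta$, $1/r$ and $T$ can be polynomial in $d$, even with polynomial staleness. Increasing $M$ covers any positive initialization and longer horizons, at the cost of smaller steps. Using $Mn/b$ in place of $M$ in part (b) compares the schemes at identical $(\eta,r,\tau,T)$. That comparison requires the correspondingly smaller steps.

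## 4 Impact of the Perturbation Batch Size

Jo et al. reduce $b'$ when the helper is slow. The extreme choice $b'=1$ admits a stronger separation.

**Theorem 3.** *Under Assumptions 1–3, let $b'=1$. In each case below, the stated bounds and $\operatorname{avg}L\le r$ hold with high probability.*

*(a) For independent batches with any $b\ge1$,*

$$\operatorname{avg}\|\beta\|\le\frac C{\sqrt{\log d}},\qquad \operatorname{avg}\mathcal E\ge1-\frac C{\sqrt{\log d}}.$$

*(b) For nested batches with $b\le n$,*

$$\operatorname{avg}\mathcal E\le C(\sqrt s+b)\sqrt{\frac{\log d}n}.$$

**Remark 4 (Mechanism).** In this case $\alpha=\pm\delta_i/\sqrt\kappa$, which gives

$$\Gamma=\pi(\kappa-\bar\kappa)+(1-\pi)\frac{\langle K-\bar K,K\rangle_F}{n^2\kappa},\tag{3}$$

where $\pi=0$ for independent batches and $\pi=1/b$ for nested batches. The first term penalizes each example's own gradient norm. The second also penalizes correlations between gradients of different examples, which are large when the examples use a common feature.

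For one relevant feature, the sparse solution has $\|K\|_F=2n$. A memorizing solution achieves $\|K\|_F=O(n/\sqrt{\log d})$, so the second term alone prefers memorization. One shared example supplies the first term.

## 5 Conclusion

In diagonal linear networks with small steps and long runs, the two ingredients of AsyncSAM have different effects. Staleness leaves our guarantees intact, while independent perturbation batches can erase a signal that was already learned. Sharing the upcoming batch restores generalization without extra gradient evaluations. When $b'=1$, sharing one example is enough.

**Limitations and Future Work** – The results concern noiseless sign data and time averages, and the exponent $C_0$ is not optimized. They do not rule out successful early stopping, and they do not contradict the experiments of [1] at practical radii. Nonlinear networks, nested batches with $1<b'<b$, and staleness of order $1/\eta$ remain open.

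## References

1. J. Jo, J. Lim, V.-D. Yun, S. Lee. Asynchronous sharpness-aware minimization for fast and accurate deep learning. arXiv:2503.11147.
2. P. Foret, A. Kleiner, H. Mobahi, B. Neyshabur. Sharpness-aware minimization for efficiently improving generalization. ICLR 2021.
3. Y. Liu et al. Towards efficient and scalable sharpness-aware minimization. CVPR 2022.
4. W. Xie, T. Pethick, V. Cevher. SAMPa: Sharpness-aware minimization parallelized. NeurIPS 2024.
5. T. Li, P. Zhou, Z. He, X. Cheng, X. Huang. Friendly sharpness-aware minimization. CVPR 2024.
6. M. Andriushchenko, N. Flammarion. Towards understanding sharpness-aware minimization. ICML 2022.
7. P. Bartlett, P. Long, O. Bousquet. The dynamics of sharpness-aware minimization. arXiv:2210.01513.
8. K. Wen, T. Ma, Z. Li. How does sharpness-aware minimization minimize sharpness? arXiv:2211.05729.
9. G. Clara, S. Langer, J. Schmidt-Hieber. Training diagonal linear networks with stochastic sharpness-aware minimization. arXiv:2503.11891.
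10. C. Moon, D. Si, C. Yun. Minor first, major last: A depth-induced implicit bias of sharpness-aware minimization. arXiv:2603.08290.
11. Z. Chen et al. Why does sharpness-aware minimization generalize better than SGD? arXiv:2310.07269.
12. K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. arXiv:2307.11007.
13. B. Woodworth et al. Kernel and rich regimes in overparametrized models. COLT 2020.
14. J. Kivinen, M. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. Information and Computation, 1997.
15. S. Hayakawa, H. Oberhauser, T. Lyons. Hypercontractivity meets random convex hulls. Proceedings of the Royal Society A, 2023.
16. R. Vershynin. High-Dimensional Probability. Cambridge University Press, 2018.
17. P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data. Annals of Statistics, 2012.
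18. R. O'Donnell. Analysis of Boolean Functions. Cambridge University Press, 2014.
19. D. Haussler, E. Welzl. ε-nets and simplex range queries. Discrete & Computational Geometry, 1987.
20. R. Latała, K. Oleszkiewicz. On the best constant in the Khinchin–Kahane inequality. Studia Mathematica, 1994.

## A Appendix

- Section A.1 lists standard facts.
- Section A.2 proves Lemma 1.
- Section A.3 proves three auxiliary lemmas.
- Sections A.4 and A.5 prove Theorems 2 and 3.

### A.1 Standard facts

Put $\mu=\sqrt{\log d/n}\le n^{-9/20}$. Under Assumption 1, the following hold with probability $1-o(1)$, for an absolute constant $c_1>0$.

**(R1)** $\frac d4I\preceq XX^\top\preceq4dI$. After deleting any set of at most $c_1d$ columns, the remaining matrix $X'$ satisfies $X'X'^\top\succeq I$.

**(R2)** $|\langle X_k,X_{k'}\rangle|\le Cn\mu$ for $k\ne k'$.

**(R3)** For every $v\in\mathbb R^d$,

$$\|v\|\le C\Big(\frac{\|Xv\|}{\sqrt n}+\mu\|v\|_1\Big),\qquad \frac{\|Xv\|}{\sqrt n}\le C\big(\|v\|+\mu\|v\|_1\big).$$

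The first part of (R1) follows from [16, Theorem 4.6.1]. For the second, an $n\times m$ sign matrix has norm at most $C(\sqrt n+\sqrt m+z)$ with probability $1-2e^{-z^2}$ [16, Theorem 4.4.5]. A union bound with $z^2=2c_1d(1+\log(1/c_1))$ shows that every block of $\lfloor c_1d\rfloor$ columns has squared norm at most $d/8$ when $c_1$ is small.

Property (R2) is Hoeffding's inequality with a union bound. Property (R3) follows from the uniform restricted eigenvalue bound $\big|\|Xv\|^2/n-\|v\|^2\big|\le\frac12\|v\|^2+C\mu^2\|v\|_1^2$ [17, supplement]. Applied to $\beta-\beta^*$, it gives

$$\mathcal E(w)\le C\big(\|e\|/\sqrt n+\mu\kappa+\mu\sqrt s\big).\tag{4}$$

We also use three general results.

- **Hypercontractivity** [18, Chapter 10]. A polynomial $f$ of degree at most two in independent signs with means in $[-\frac12,\frac12]$ satisfies $\mathbb Ef^4\le C(\mathbb Ef^2)^2$.
- **The ε-net theorem** [19]. With probability $1-\delta$, a sample of size $C\epsilon^{-1}(v\log(v/\epsilon)+\log(1/\delta))$ meets every set of measure at least $\epsilon$ in a class of VC dimension $v\ge2$.
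- **The Khinchin–Kahane inequality** [20]. For Euclidean vectors $v_l$ and independent uniform signs $\epsilon_l$, we have $(\sum_l\|v_l\|^2)^{1/2}\le\sqrt2\,\mathbb E\|\sum_l\epsilon_lv_l\|$.

### A.2 Proof of Lemma 1

We use the relative entropy potential familiar from multiplicative updates [14], with a correction that controls the residual. Put $\Lambda=d^M$, $\ell=M\log d$, $\varepsilon=\eta(\tau+1)$ and $C_2=2C_1+5$. Define

$$D(w)=\frac12\sum_j\Big(w_j^2-\bar w_j^2-\bar w_j^2\log\frac{w_j^2}{\bar w_j^2}\Big),\qquad \mathcal U=\{w>0:D(w)\le C_2\bar\kappa\ell\}.$$

Each summand is nonnegative. Assumption 2 gives $D(w_0)\le\frac12\bar\kappa(M+(M+1)\log d)\le\bar\kappa\ell$.

We write $O^*(z)$ for a quantity of norm at most $\Lambda^Cz$. The exponent may depend on $C_1$ but not on $C_0$, which is chosen last.

**Step 1: conditioning.** Let $w\in\mathcal U$. Since $\log z\le z/2$, we have $\kappa\le4D+2\bar\kappa=O^*(1)$.

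Set $\theta=16C_2\ell/c_1$. A coordinate with $p_k^2<\bar p_k^2\exp(-1-\theta)$ contributes at least $\bar\kappa\theta/(16d)$ to $D$. There are therefore at most $c_1d$ such coordinates, and (R1) gives $K\succeq(8d)^{-1}\exp(-1-\theta)I$. Hence $K$, $K^{-1}$, $e$, $\alpha$, $\Gamma$ and $G$ are all $O^*(1)$ on $\mathcal U$.

**Step 2: staleness.** Suppose $w_0,\dots,w_t\in\mathcal U$. Write $w=w_t$, $w'=w_{t-\tau_t}$, $\hat w=w+ru_t$ and $\sigma=\sigma_t=\|e(w_t)\|+r$. Primes denote evaluation at $w'$, and $\Delta$ denotes the change in step $t$. With $Z=[X,-X]$, we have $e=\frac12Zw^2-y$, and (1) becomes

$$\frac{\Delta w}w=-\eta\,\frac{\hat w}w\odot Z^\top Se(\hat w),\qquad \frac{u_t}w=\frac{w'}w\odot\frac{Z^\top\tilde\alpha}{\sqrt{\tilde\alpha^\top K'\tilde\alpha}}.\tag{5}$$

Assume inductively that each earlier step changed every coordinate by a relative amount at most $1/(4(\tau+1))$. Then $w'/w$ has entries in $[\frac12,2]$, so $u_t/w=O^*(1)$ and

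$$\Delta w/w=O^*(\eta\sigma).$$

By Assumption 3, this closes the induction. It also shows that $w_{t+1}>0$ and that $K$, $K^{-1}$ and $e$ remain $O^*(1)$ at $w_{t+1}$.

Next, $|\sigma_{j+1}-\sigma_j|=O^*(\eta\sigma_j)$, so $\sigma_j\le2\sigma$ for $t-\tau_t\le j\le t$. Consequently

$$w'/w=\mathbf 1+O^*(\varepsilon\sigma),\qquad e'-e=O^*(\varepsilon\sigma).$$

The quadratic forms of $K'$ and $K$ thus agree up to a factor $1+O^*(\varepsilon\sigma)$. Substituting in (5),

$$\hat w/w=\mathbf 1+rZ^\top\alpha+O^*(r\sigma),\qquad e(\hat w)=e+rK\alpha+O^*(r\sigma).\tag{6}$$

**Step 3: drift of $D$.** Let $\mathbb E_t$ condition on the batches used before step $t$. These determine $w$ and $w'$, and they are independent of $(A_t,B_t)$.

Expanding the logarithm gives $\Delta D=\langle w^2-\bar w^2,\Delta w/w\rangle+O^*(\eta^2\sigma^2)$. Since $Z(w^2-\bar w^2)=2e$, equations (5) and (6) yield

$$\Delta D=-\eta\big\langle2e+r(K-\bar K)\alpha,\;S(e+rK\alpha)\big\rangle+O^*\big(\eta(r+\eta)\sigma^2\big).$$

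Using $\mathbb E_tS=I/n$,

$$\mathbb E_t\Delta D\le-\frac{2\eta}n\|e\|^2-\eta r^2\Gamma+O^*\big(\eta r\|e\|+\eta(r+\eta)\sigma^2\big).\tag{7}$$

**Step 4: removing the term $\eta r\|e\|$.** Define

$$Q=\frac Kn\ \text{(independent)},\qquad Q=I\ \text{(shared)},\qquad Q=\frac\kappa bI+\Big(1-\frac1b\Big)\frac Kn\ \text{(nested)}.$$

In each case $Q$ commutes with $K$. Thus $P=(KQ)^{-1}$ is symmetric positive definite, with $P,P^{-1}=O^*(1)$ and $\Delta P=O^*(\eta\sigma)$. By (5) and (6), $\Delta e=-\eta KS(e+rK\alpha)+O^*(\eta\sigma^2)$. For $W=e^\top Pe$, it follows that

$$\Delta W=-2\eta\,e^\top Q^{-1}S(e+rK\alpha)+O^*\big(\eta\|e\|\sigma^2+\eta^2\sigma^2\big).$$

We claim that $\mathbb E_t[e'^\top Q^{-1}SK\alpha]\ge0$. In the independent and nested schemes, $\mathbb E_t[SK\alpha\mid A_t]=Q\alpha$ and $\langle e',\alpha\rangle\ge0$. In the shared scheme, $Se'$ is a nonnegative multiple of $\alpha$. This proves the claim. Since $e'-e=O^*(\varepsilon\sigma)$,

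$$\mathbb E_t\Delta W\le-\frac{2\eta}ne^\top Q^{-1}e+O^*\big(\eta\|e\|\sigma^2+\eta\varepsilon\sigma^2\big).$$

Let $V=\sqrt{W+r^2\varepsilon}$. Concavity gives $\Delta V\le\Delta W/(2V)$. Also $\|e\|=O^*(V)$, $V\ge r\sqrt\varepsilon$ and $W/V\ge V-r\sqrt\varepsilon$. Therefore

$$r\,\mathbb E_t\Delta V\le-\Lambda^{-C}\eta r\|e\|+O^*\big(\eta(r+\sqrt\varepsilon)\sigma^2\big).\tag{8}$$

Set $\Psi=D+\Lambda^{C_3}rV$, with $C_3$ large enough that (8) absorbs the term $O^*(\eta r\|e\|)$ in (7). For large $C_0$, the remaining error is at most $\eta(\|e\|^2+r^2)/n$. Hence

$$\mathbb E_t\Delta\Psi\le-\frac\eta n\|e\|^2-\eta r^2\Big(\Gamma-\frac1n\Big).\tag{9}$$

Moreover, $\Psi(w_0)\le2\bar\kappa\ell$. The bound $|\Delta V|\le|\Delta W|/V$ gives $\Delta\Psi=O^*(\eta\sigma)$.

**Step 5: summation.** If $w$ is near-interpolating, we use (2). Otherwise Step 1 gives $\|e\|\ge\Lambda^{-C}$, so $\|e\|^2/(2n)\ge r^2(G/h-\Gamma)$. Recall that $L=\|e\|^2/(2n)$ and $1/n\le\bar\kappa/h$. In both cases, (9) gives

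$$\mathbb E_t\Delta\Psi\le-\eta L(w)-\frac{\eta r^2}h\big(G(w)-(C_1+1)\bar\kappa\big).$$

Let $\zeta$ be the minimum of $T$ and the first exit time from $\mathcal U$. Let $N_t$ be the martingale part of $\Psi(w_{t\wedge\zeta})$. Since $\ell\le\eta r^2T/h\le2\ell$, for $t\le\zeta$ we have

$$\Psi(w_t)+\sum_{j<t}\Big(\eta L(w_j)+\frac{\eta r^2}hG(w_j)\Big)\le(2C_1+4)\bar\kappa\ell+N_t.\tag{10}$$

Taking expectations at $t=\zeta$ gives $\mathbb E\sum_{j<\zeta}\eta\sigma_j^2=O^*(1)$. Thus $\mathbb EN_T^2=O^*(\eta)\le1/d$. By Doob's inequality, $\max_t|N_t|\le1$ with probability at least $1-1/d$.

On this event, (10) gives $D(w_\zeta)\le C_2\bar\kappa\ell$, so no exit occurs and $\zeta=T$. It also gives $\operatorname{avg}G\le C_2\bar\kappa$ and $\operatorname{avg}L\le C_2\bar\kappa r^2\le r$. ∎

### A.3 Auxiliary lemmas

The vector $\alpha$ can be very long, but $\alpha^\top K\alpha=1$. We therefore want comparators whose Gram matrices are exactly a multiple of the identity plus a multiple of $yy^\top$. The next lemma supplies them. Combining hypercontractivity with random convex hulls is an idea from randomized cubature [15].

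**Lemma 4.** *Under Assumption 1, let $y=X_1$, $n\le d^{1/3}$ and $m=\mu/\sqrt6$. With probability $1-o(1)$, there are probability vectors $\nu,\nu^0\in\mathbb R^d$ such that*

$$X\nu=my,\qquad X\operatorname{diag}(\nu)X^\top=(1-m^2)I+m^2yy^\top,$$

$$X\operatorname{diag}(\nu^0)X^\top=I,\qquad \min_k\nu^0_k\ge\frac1{2d}.$$

*Proof.* Condition on $y$. Let $P_m$ be the product measure on $\{\pm1\}^n$ with mean $my$. Put $\chi_i(x)=(x_i-my_i)/\sqrt{1-m^2}$, and let $\varphi_m$ list all $\chi_i$ and all $\chi_i\chi_j$ with $i<j$.

For a unit vector $v$, the polynomial $f=\langle v,\varphi_m\rangle$ has mean zero and variance one under $P_m$. Hypercontractivity and Hölder's inequality give $\mathbb Ef_+=\frac12\mathbb E|f|\ge1/C$. By the Paley–Zygmund inequality, $P_m(f>c_2)\ge c_2$ for an absolute $c_2>0$.

The density of $P_m$ relative to the uniform measure $P_0$ has second moment $(1+m^2)^n\le d^{1/6}$. Cauchy–Schwarz then gives $P_0(f>c_2)\ge c_2^2d^{-1/6}$.

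These sets form a class of VC dimension at most $n^2+1$, and $n^2d^{1/6}\log d=o(d)$. By the ε-net theorem, with probability $1-o(1)$ each of them contains one of $X_2,\dots,X_d$. The convex hull of the points $\varphi_m(X_k)$ then contains the ball of radius $c_2$ about zero. Writing zero as a convex combination gives $\nu$.

The same argument applies with $m=0$. The mean $z=d^{-1}\sum_k\varphi_0(X_k)$ satisfies $\mathbb E\|z\|^2\le n^2/d\to0$. Thus $-z$ lies in the convex hull with probability $1-o(1)$. Averaging its weights with the uniform weights gives $\nu^0$. ∎

The next lemma says that no choice of residuals can make a random batch cancel on average.

**Lemma 5.** *Let $i_1,\dots,i_{b'}$ be i.i.d. on a finite set, and let $v_i$ be Euclidean vectors with $\|v_i\|\ge\rho$ on that set. For every $e'$,*

$$\mathbb E\frac{\|\sum_l\xi_lv_{i_l}\|}{\|\xi\|}\ge\frac\rho4.$$

*Proof.* Let $Y_l$ be i.i.d. vectors with mean $\bar Y$, let $Y_l'$ be independent copies, and put $J=\mathbb E\|\sum_lY_l\|$. The Khinchin–Kahane inequality, Jensen's inequality and symmetry give

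$$\mathbb E\Big(\sum_l\|Y_l-\bar Y\|^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big\|\sum_l\epsilon_l(Y_l-Y_l')\Big\|\le2\sqrt2\,J.$$

Also $\sqrt{b'}\|\bar Y\|\le J$. Hence

$$\mathbb E\Big(\sum_l\|Y_l\|^2\Big)^{1/2}\le4J.\tag{11}$$

First use the unmodified residuals $\xi_l=e'_{i_l}$. For $z>0$, reweighting the joint law by $\exp(-z\|\xi\|^2)$ leaves the indices i.i.d. So (11), with $Y_l=\xi_lv_{i_l}$, gives

$$\mathbb E\Big[\exp(-z\|\xi\|^2)\Big\|\sum_l\xi_lv_{i_l}\Big\|\Big]\ge\frac\rho4\,\mathbb E\big[\exp(-z\|\xi\|^2)\|\xi\|\big].$$

Integration against $z^{-1/2}dz$ replaces the exponential by a constant multiple of $1/\|\xi\|$. This proves the claim conditionally on $\xi\ne0$.

Conditionally on all residuals vanishing, the indices are again i.i.d. and $\xi$ is replaced by ones. There, (11) applies directly with $Y_l=v_{i_l}$. ∎

For a matrix $H$, let $H_A=(H_{i_li_{l'}})_{l,l'}$, and let $y_A=(y_{i_l})_l$. Put $\hat\alpha=\xi/\sqrt{\tilde\alpha^\top K\tilde\alpha}$. Then $\hat\alpha^\top H_A\hat\alpha=\alpha^\top H\alpha$ and $\langle y_A,\hat\alpha\rangle=\langle y,\alpha\rangle$.

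**Lemma 6.** *Assume (R1), (R3) and $y=X_1$. For every near-interpolating $w$ and every $e'$,*

$$\mathbb E\langle y,\alpha\rangle^2\le Cb'(1+\mu\kappa).$$

*Proof.* Let $\omega=\|\beta\|_1\le\kappa$ and $H=X\operatorname{diag}(|\beta|)X^\top\preceq K$. Cauchy–Schwarz gives $|\langle X\beta,\alpha\rangle|\le\sqrt\omega$ and $|\langle e,\alpha\rangle|\le1$. Hence $\langle y,\alpha\rangle^2\le2\omega+2$.

Put $\Theta=\|H_A-\omega I\|_F$. If $\Theta\ge\omega/2$, the last bound is at most $4\Theta+2$. Otherwise $H_A\succeq\frac\omega2I$, so $\|\hat\alpha\|^2\le2/\omega$ and

$$\langle y,\alpha\rangle^2\le\min(2\omega+2,\;2b'/\omega)\le4b'.$$

It remains to bound $\mathbb E\Theta$. The diagonal entries of $H_A$ equal $\omega$, so $\mathbb E\Theta^2\le b'^2\|H\|_F^2/n^2$. Column $i$ of $H$ is $X(|\beta|\odot x_i)$. Using both parts of (R3) and $\|X\beta\|\le\sqrt n+1$,

$$\|H\|_F/n\le C(\|\beta\|+\mu\omega)\le C(1+\mu\kappa).\qquad∎$$

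### A.4 Proof of Theorem 2

Work on the event that (R1)–(R3) and Lemma 4 hold. Fix a near-interpolating $w$ and any $e'$. In each part we verify (2).

**Part (a).** Take $\bar p^2=(2\nu+\nu^0)/m$ and $\bar q^2=\nu^0/m$. This is a comparator, with

$$\bar\kappa=4/m,\qquad \bar K=(\bar\kappa-2m)I+2m\,yy^\top.$$

Put $R=\|K\alpha\|^2$. Since $\alpha^\top K\alpha=1$,

$$\langle\bar K\alpha,K\alpha\rangle\le\bar\kappa+2m|\langle y,\alpha\rangle|\sqrt{nR}\le\bar\kappa+\frac R2+2m^2n\langle y,\alpha\rangle^2.$$

Independence of the batches and Lemma 6 give

$$n\Gamma\ge\tfrac12\mathbb ER-\bar\kappa-Cb'(\log d)(1+\mu\kappa).\tag{12}$$

We now bound $\mathbb ER$ from below. Let $K_i$ be column $i$ of $K$, let $\rho=\min_i\|K_i\|\ge\kappa$, and let $U=\|\sum_l\xi_lK_{i_l}\|/\|\xi\|$. Lemma 5 gives $\mathbb EU\ge\rho/4\ge\kappa/4$. We claim that also

$$\mathbb EU\ge\sqrt n\,a_1/16.\tag{13}$$

This is immediate if $\rho\ge\sqrt n\,a_1$. Otherwise $\kappa\le\sqrt n\,a_1$. Applying (R3) to a shortest column $K_i=X(a\odot x_i)$ then gives

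$$\|a\|+\mu\kappa\le Ca_1\sqrt{\log d}.$$

Write $Ky=na_1y+Xv$, where $v_1=0$ and $v_k=a_k\langle X_k,y\rangle$ for $k\ge2$. By (R2) and (R3),

$$\|Xv\|\le Cn^{3/2}\mu(\|a\|+\mu\kappa)\le Cna_1\log d.$$

So at most $C\log^2d$ indices satisfy $|(Xv)_i|>na_1/2$. Every other index has $\|K_i\|\ge|(Ky)_i|/\sqrt n\ge\sqrt n\,a_1/2$. The batch avoids the exceptional indices with probability at least $1/2$, and its entries remain i.i.d. given this event. Lemma 5 now proves (13).

Since $1=\alpha^\top K\alpha\le\|\alpha\|\|K\alpha\|$, we have $R\ge\|K\tilde\alpha\|/\|\tilde\alpha\|$. If no index occurs three times in $A$, then $\|\tilde\alpha\|\le\sqrt2\|\xi\|$, and so $R\ge U/\sqrt2$. A triple occurrence has probability at most $b'^3/n^2\le1/n$, and always $U\le\sqrt{b'n}\,\kappa$. Therefore

$$\mathbb ER\ge\frac{\mathbb EU-n^{-1/3}\kappa}{\sqrt2}\ge\frac{\mathbb EU}2\ge\frac\kappa{16}+\frac{\sqrt n\,a_1}{64}.$$

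Finally, $b'\mu\log d\le n^{-1/60}$, so the last term of (12) is $o(\bar\kappa+\kappa)$. Thus

$$n\Gamma\ge\sqrt n\,a_1/128-2\bar\kappa.$$

Lemma 1 gives $\operatorname{avg}a_1\le C\bar\kappa/\sqrt n\le C/\sqrt{\log d}$. The claims follow from $|\beta_1|\le a_1$ and $\mathcal E\ge1-|\beta_1|$.

**Part (b).** Take $\bar p^2=2\delta_1+b^2\nu^0$ and $\bar q^2=b^2\nu^0$. This is a comparator, with $\bar\kappa=2+2b^2$ and $\bar K=2b^2I+2yy^\top$.

Put $R=\|K_A\hat\alpha\|^2$. Since $A=B$,

$$b\Gamma=\mathbb E\big[R-2b^2-2\langle y,\alpha\rangle\langle y_A,K_A\hat\alpha\rangle\big]\ge\tfrac12\mathbb ER-2b^2-2b\,\mathbb E\langle y,\alpha\rangle^2.$$

From $\hat\alpha^\top K_A\hat\alpha=1$ we get

$$R\ge\frac1{\|\hat\alpha\|^2}=\frac{\|\sum_l\xi_l\nabla e_{i_l}(w)\|^2}{\|\xi\|^2}.$$

Each gradient has norm $\sqrt\kappa$, so Lemma 5 and Jensen's inequality give $\mathbb ER\ge\kappa/16$. By Lemma 6 and $b^2\mu\le n^{-1/20}$,

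$$b\Gamma\ge\kappa/32-Cb^2(1+\mu\kappa)\ge\kappa/64-C\bar\kappa.$$

Lemma 1 gives $\operatorname{avg}\kappa\le Cb^2$ and $\operatorname{avg}\|e\|/\sqrt n\le\sqrt{2r}\le\mu$. Now apply (4). ∎

### A.5 Proof of Theorem 3

Suppose that $X\bar\beta=y$ and $\max(\|\bar\beta\|_1,\sqrt s)\le\lambda\le d/4$. Then

$$\bar p^2=2\bar\beta_++\frac\lambda d\mathbf 1,\qquad \bar q^2=2\bar\beta_-+\frac\lambda d\mathbf 1\tag{14}$$

defines a comparator, with

$$2\lambda\le\bar\kappa\le4\lambda,\qquad \bar K=2X\operatorname{diag}(|\bar\beta|)X^\top+\frac{2\lambda}dXX^\top.$$

**Part (a).** We first construct a memorizing interpolator. Since $\mathbb Ey_i^2=1$ and $\mathbb Ey_i^4\le3$, with probability $1-o(1)$ we have $n/2\le\|y\|^2\le2n$ and $\|y\|_\infty\le n^{1/3}$. Condition on such a $y$.

Put $\vartheta^2=\frac12\log(d/n)$, which is comparable to $\log d$. Let $g=\vartheta y/\|y\|$, so that $\|g\|_\infty<1$. The density $\phi(x)=\prod_i(1+g_ix_i)$ satisfies, under uniform signs,

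$$\mathbb E[\phi x]=g,\qquad \mathbb E[\phi xx^\top]=\Sigma:=I+gg^\top-\operatorname{diag}(g^2),\qquad \mathbb E\phi^2\le\sqrt{d/n}.$$

Set $\nu_k=\phi(X_k)/(d-s)$ outside the support of $\beta^*$, and $\nu_k=0$ on it. The columns outside the support are independent of $y$, so

$$\mathbb E\|X\nu-g\|^2\le2\sqrt{n/d},\qquad \mathbb E\|X\operatorname{diag}(\nu)X^\top-\Sigma\|_F^2\le2n\sqrt{n/d}.$$

Also $\|\Sigma\|_F^2\le n+\vartheta^4\le2n$. With probability $1-o(1)$, therefore, $\|X\nu-g\|\le1$ and $\|X\operatorname{diag}(\nu)X^\top\|_F\le3\sqrt n$.

Intersect this event with (R1)–(R3). By (R1), there is $\nu'$ with $X\nu'=g-X\nu$ and $\|\nu'\|\le2/\sqrt d$. It satisfies

$$\|X\operatorname{diag}(|\nu'|)X^\top\|_F\le\sqrt n\,\|X\|\,\|\nu'\|\le4\sqrt n.$$

Take $\bar\beta=\|y\|(\nu+\nu')/\vartheta$ and $\lambda=7\|y\|/\vartheta$. Then $X\bar\beta=y$, and $\lambda$ is comparable to $1/\mu$. The identity

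$$\|X\operatorname{diag}(v)X^\top\|_F^2=\sum_{k,k'}v_kv_{k'}\langle X_k,X_{k'}\rangle^2\tag{15}$$

shows that this norm is monotone in $v\ge0$. Hence $\|X\operatorname{diag}(|\bar\beta|)X^\top\|_F\le\lambda\sqrt n$. The diagonal entries of that matrix equal $\|\bar\beta\|_1$, so $\|\bar\beta\|_1\le\lambda$ and (14) applies.

Define $F=\|K\|_F/\sqrt n$. By (R1), $\bar F\le10\lambda\le5\bar\kappa$. The diagonal of $K$ gives $F\ge\kappa$, and (15) gives $F\ge\sqrt n\|a\|\ge\sqrt n\|\beta\|$. By (3),

$$n\Gamma\ge F(F-\bar F)/\kappa.$$

Let $w$ be near-interpolating. There are two cases.

- If $F\ge\bar F$, then $n\Gamma\ge F-5\bar\kappa$.
- If $F<\bar F$, then $\|\beta\|\le C/\sqrt{\log d}$, so $\mathcal E\ge1/2$. Since $\mu\sqrt s\to0$, inequality (4) forces $\kappa\ge\bar\kappa/C$. Hence $n\Gamma\ge-\bar F^2/\kappa\ge-C\bar\kappa$, while $F\le5\bar\kappa$.

In both cases, (2) holds with $G=F$. Lemma 1 gives

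$$\operatorname{avg}\|\beta\|\le C\bar\kappa/\sqrt n\le C/\sqrt{\log d},$$

and $\mathcal E\ge1-\|\beta\|$ completes this part.

**Part (b).** Use (14) with $\bar\beta=\beta^*$ and $\lambda=\sqrt s+b$. By (R3), the columns in the support of $\beta^*$ form a matrix of norm at most $C\sqrt n$. With (R1), this gives $\|\bar K\|\le Cn$. Thus $\langle\bar K,K\rangle_F\le\|\bar K\|\operatorname{tr}K\le Cn^2\kappa$, and (3) yields

$$b\Gamma\ge\kappa-\bar\kappa-Cb\ge\kappa-C\bar\kappa.$$

Lemma 1 gives $\operatorname{avg}\kappa\le C(\sqrt s+b)$ and $\operatorname{avg}L\le r$. Inequality (4) finishes the proof. ∎
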